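# LOCALITY OF WEAK LOWER SEMICONTINUITY FOR FUNCTIONALS WITH ARGUMENT DEVIATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the functionals

$$I(u)=\int_\Omega f(x,u(g_1(x)),\dots,u(g_l(x)))\,d\mu_\Omega(x)$$

on $L^2(\Theta;\mathbb R^k)$, for integrands with bounded second and third derivatives. Stepanov proved that for unifiable deviations $g_j$, weak lower semicontinuity amounts to convexity, so that it is a local property. We determine how far this locality extends among deviations made of finitely many invertible affine pieces with bounded distortion of measure. Either weak lower semicontinuity on small balls forces convexity for every $k$, or for some $k$ there is a nonnegative coercive functional which is weakly lower semicontinuous on every unit ball but not on the whole space. The second alternative holds exactly when the deviations have an expanding set, as do the identity and two shears of the 2-torus. For suitable measure preserving bijections of an interval we also give a scalar counterexample which becomes convex on each unit ball after adding the square of a single linear form.

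## 1. Introduction

Let $(\Omega,\mu_\Omega)$ and $(\Theta,\mu)$ be standard Borel spaces with finite measures, $\mu$ being nonatomic. Let $g_1,\dots,g_l\colon\Omega\to\Theta$ be Borel maps with $\mu_\Omega(g_j^{-1}(e))\le C\mu(e)$ for all Borel $e\subset\Theta$. Then $Tu:=(u\circ g_1,\dots,u\circ g_l)$ is a bounded operator from $L^2_k:=L^2(\Theta;\mathbb R^k)$ to $L^2(\Omega;\mathbb R^{kl})$. We consider

$$I(u):=\int_\Omega f(x,Tu(x))\,d\mu_\Omega(x).\tag{1}$$

The integrand $f(x,\eta)$ is always assumed *regular*: it is real valued, measurable in $x$ and $C^3$ in $\eta$, with $f(\cdot,0)\in L^1$, $Df(\cdot,0)\in L^2$, and $D^2f$, $D^3f$ bounded. Thus $I$ is continuous and of class $C^2$ along lines. We write $I''(u)[z]$ for its second variation. Weak lower semicontinuity is meant sequentially and abbreviated to w.l.s.c.

Stepanov [12] (see also [13]) calls the row $(g_1,\dots,g_l)$ *unifiable* if $\gamma\circ g_1=\dots=\gamma\circ g_l$ a.e. for some measurable $\gamma\colon\Theta\to\mathbb R$ whose level sets are null. For such rows he shows that $I$ is w.l.s.c. if and only if it is convex. He also shows that unifiability is necessary for this when integrands may take the value $+\infty$. This leaves open what should replace convexity for the other rows.

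The basic counterexample of [12] is nonconvex only along the line of constant functions. One may therefore hope for a criterion such as convexity modulo finitely many directions, or nonnegativity of the second variation modulo compact forms. More modestly, one may hope that weak lower semicontinuity can still be tested on small balls. The latter is true for double integrals with nonnegative integrands, whose lower semicontinuity has been characterized by Pedregal [11] and Elbau [5].

We show that for piecewise affine rows (Definition 2), with $k$ arbitrary, weak lower semicontinuity is local only when it coincides with convexity. If the row has no expanding set, semicontinuity on small balls implies convexity (Theorem 1). If it has one, then some functional (1) is convex on every unit ball modulo a fixed number of directions and yet is not w.l.s.c. (Theorem 2, the main result). Its integrand also agrees, near the graph of any given $Tu$, with the integrand of a w.l.s.c. functional. Finally, for a particular row of measure preserving bijections we obtain a scalar example with only one exceptional direction on each ball (Theorem 3). This number is optimal, since zero directions means convexity.

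The closest results of this kind concern gradients of vector valued maps. They are Šverák's rank-one convex function which is not quasiconvex [14] and Kristensen's proof that quasiconvexity is not local [7]. From [14] we take the idea of a product of resonant waves combined with a quadratic penalty, and from [7] the cut-off Taylor expansion. Lemma 1 uses an exhaustion argument familiar from the theory of local spectral gap [9, 10]. Lemma 2(ii) is a version of the threshold rank estimates for signed graphs in [1, 2]. The new point is that resonances can be found for *every* piecewise affine row with an expanding set. Correlations between random orbit points decay exponentially with the number of steps, while polynomially many such points already satisfy an exact linear relation.

## 2. Expanding sets and local conditions

Balls are closed, and all sets are Borel.

**Definition 1.** *The functional (1)*

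*(a) is* locally w.l.s.c. *if every point of $L^2_k$ is the centre of a ball on which the restriction of $I$ is w.l.s.c.;*

*(b) has* index at most $N$ *if for every ball of radius $1$ there are $\psi_1,\dots,\psi_N\in L^2_k$ such that $I+\sum_{a=1}^N\langle\psi_a,\cdot\rangle^2$ is convex on that ball;*

*(c) is* germwise w.l.s.c. *if for every $u^0\in L^2_k$ there are $\delta>0$ and a regular integrand $\tilde f$, defining a w.l.s.c. functional on $L^2_k$, such that $\tilde f(x,\eta)=f(x,\eta)$ whenever $|\eta-Tu^0(x)|\le\delta$.*

The squares in (b) are weakly continuous, so (b) implies that $I$ is w.l.s.c. on every unit ball. The radius $1$ is only a normalization: if the property holds for all balls of radius $r$, then (b) holds for the integrand $f(x,r\eta)$.

**Definition 2.** *The row is* piecewise affine *if $\Omega,\Theta\subset\mathbb R^n$, the sets $g_j(\Omega)$ cover $\Theta$, and $\Omega$ has a finite partition $\{\Omega_a\}$ such that each $g_j|_{\Omega_a}$ is the restriction of an invertible affine map and*

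$$C^{-1}\mu_\Omega(e)\le\mu(g_j(e))\le C\mu_\Omega(e),\qquad e\subset\Omega_a.\tag{2}$$

For Lebesgue measures, (2) is automatic. Given $A,B\subset\Theta$, put

$$b(A,B):=\sum_{i,j=1}^l\mu_\Omega\big(g_i^{-1}(A)\cap g_j^{-1}(B)\big).$$

**Definition 3.** *A set $Y\subset\Theta$ of positive measure is* expanding *if there is $c>0$ such that $b(A,Y\setminus A)\ge c\mu(A)$ for all $A\subset Y$ with $\mu(A)\le\mu(Y)/2$.*

This is the analogue for rows of a domain of expansion of a group action [9].

**Example 1.** A unifiable row has no expanding set: take $A=Y\cap\{\gamma\le t\}$ with $t$ a median of $\gamma$ on $Y$.

Nor has a piecewise affine row whose affine pieces generate an amenable group. Indeed, by [4] the orbit relation of that group is, off a null set, an increasing union of equivalence relations $R_\nu$ with finite classes. If $A_\nu\subset Y$ is saturated for $R_\nu|_Y$ and has measure $\mu(Y)/2$, then $b(A_\nu,Y\setminus A_\nu)\to0$. This covers translations of tori, commensurable or not, and all piecewise affine rows with $n=1$.

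**Example 2.** Let $\Omega=\Theta=[0,1)^2$ with Lebesgue measure, and let

$$g_1(x)=x,\qquad g_2(x)=(x_1+x_2,x_2),\qquad g_3(x)=(x_1,x_1+x_2)\pmod 1.$$

By [6] one has $\sum_j\|v\circ g_j-v\|^2\ge c\|v\|^2$ for all $v$ of mean zero. Taking $v=\chi_A-\mu(A)$ shows that $\Theta$ is expanding. By [3] the same inequality holds on the sphere $S^2\subset\mathbb R^3$ for the identity and two rotations with algebraic entries which generate a free group of rank two. Both rows are piecewise affine.

In the absence of expanding sets there is an approximate substitute for the function $\gamma$.

**Lemma 1.** *If the row has no expanding set, then there are $\sigma_\nu\colon\Theta\to\{-1,1\}$ tending to zero $*$-weakly in $L^\infty$ such that $\mu_\Omega\{\sigma_\nu\circ g_i\ne\sigma_\nu\circ g_j\}\to0$ for all $i,j$.*

PROOF: Fix $\varepsilon>0$ and a set $Y$ of positive measure. Consider the sets $A\subset Y$ with

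$$\mu(A)\le\tfrac34\mu(Y),\qquad b(A,Y\setminus A)\le\varepsilon\mu(A).$$

This family contains $\emptyset$ and is closed under increasing countable unions, so it has an element $A$ which is maximal modulo null sets. Since $Y':=Y\setminus A$ is not expanding, some $B\subset Y'$ satisfies $\mu(B)\le\mu(Y)/2$ and $b(B,Y'\setminus B)<\varepsilon\mu(B)$. If $\mu(A)<\mu(Y)/4$, then $A\cup B$ would be a strictly larger member of the family. Hence both $A$ and $Y\setminus A$ have measure at most $\frac34\mu(Y)$.

Starting from $\Theta$, split every piece in this way, and do so $\nu$ times with $\varepsilon=\nu^{-2}$. The final pieces have measure at most $(3/4)^\nu\mu(\Theta)$. The points $g_1(x),\dots,g_l(x)$ lie in a common piece, except for $x$ in a set of measure at most $\mu(\Theta)/\nu$. Let $\sigma_\nu$ take independent uniform random signs on the pieces. For $\psi\in L^2(\Theta)$,

$$\mathbb E\Big(\int\sigma_\nu\psi\,d\mu\Big)^2\le(3/4)^\nu\mu(\Theta)\|\psi\|^2.$$

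This bound is summable in $\nu$. Applying it to a countable dense set of $\psi$, we find that almost surely $\sigma_\nu\to0$ $*$-weakly. □

## 3. Locality and convexity: piecewise affine deviations

The first alternative follows from an approximate form of the gluing argument of [12]. It does not need the affine structure.

**Theorem 1.** *If the row has no expanding set, then for every $k$ each locally w.l.s.c. functional (1) with a regular integrand is convex.*

PROOF: Fix $u,z\in L^2_k$ and take $\sigma_\nu$ from Lemma 1. Outside sets whose measure tends to zero,

$$f(x,T(u+\sigma_\nu z))=\frac{1+\sigma_\nu\circ g_1}{2}f(x,T(u+z))+\frac{1-\sigma_\nu\circ g_1}{2}f(x,T(u-z)).$$

Both sides have an integrable majorant independent of $\nu$. Moreover $\sigma_\nu\circ g_1\to0$ $*$-weakly, because the image of $\mu_\Omega$ under $g_1$ is absolutely continuous. Therefore $I(u+\sigma_\nu z)\to\frac12(I(u+z)+I(u-z))$. For small $\|z\|$ this limit is at least $I(u)$. Hence $I''(u)\ge0$ for every $u$. □

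The mechanism behind the second alternative is easiest to see for deviations which are far from injective.

**Example 3.** On $L^2(\mathbb R/\mathbb Z)$ consider the following analogue of the cubic in [14]:

$$\frac14\int u^2\,dx-\iint u(x)u(y)u(x+y)\,dx\,dy.$$

The points $x$, $y$, $x+y$ are pairwise independent, so the second variation of the cubic term is a Hilbert–Schmidt form at every $u$. The same points are linearly dependent, and because of this the functional equals $-1/8$ on the weakly null sequence $\cos2\pi\nu x$.

For a piecewise affine row, $g_i(x)$ determines $g_j(x)$ up to finitely many choices, so independence is impossible. The next lemma shows that small correlation is enough.

**Lemma 2.** *Let $(Y,\mu)$ be a probability space and $0<\rho\le1$. Let $X,X'$ be random points with law $\mu$ such that*

$$\Big|\mathbb E\,v(X)w(X')-\int v\,d\mu\int w\,d\mu\Big|\le\rho\|v\|\|w\|,\qquad v,w\in L^2(Y).\tag{3}$$

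*Let $B$ be any random $2\times2$ matrix with operator norm $|B|\le M$, possibly dependent on $X,X'$. Put $Q(w):=\mathbb E\,w(X)\cdot Bw(X')$ for $w\in L^2(Y;\mathbb R^2)$. Then*

*(i) $|Q(w)|\le(4\rho M+\rho^{-2}\mathbb E|B|)\|w\|^2$;*

*(ii) if $N\ge\rho^{-2}$ and $w_1,\dots,w_N$ are orthonormal, then $\big|\frac1N\sum_aQ(w_a)\big|\le6M\sqrt\rho$.*

PROOF: (i) Let $\|w\|=1$, $v:=|w|$ and $v':=v\chi_{\{v>1/\rho\}}$, so that $\int v'\,d\mu\le\rho$. We have

$$v(X)v(X')\le\rho^{-2}+v'(X)v(X')+v(X)v'(X').$$

By (3), each of the last two terms has expectation at most $2\rho$. Multiply by $|B|$ and take expectations.

(ii) Fix components $\alpha,\beta\in\{1,2\}$ and define $V,W\colon Y\to\mathbb R^N$ by $V:=(w_a^\alpha)_a$ and $W:=(w_a^\beta)_a$. Then $\|V\|^2,\|W\|^2\le N$. The function $V(y)\cdot W(y')$ is an entry of the kernel of an orthogonal projection of rank $N$, so its norm in $L^2(\mu\otimes\mu)$ is at most $\sqrt N$.

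Put $\hat V:=V\otimes V/|V|$ and $\hat W:=W\otimes W/|W|$, with $0/0:=0$. Then $|\hat V|=|V|$, $|\hat W|=|W|$, and

$$\hat V(y)\cdot\hat W(y')=\frac{(V(y)\cdot W(y'))^2}{|V(y)||W(y')|}\le|V(y)\cdot W(y')|.$$

Applying (3) to each component of $\hat V,\hat W$ and summing, we get

$$\mathbb E\,\hat V(X)\cdot\hat W(X')\le\sqrt N+\rho N\le2\rho N.$$

By the Cauchy–Schwarz inequality,

$$\big(\mathbb E|V(X)\cdot W(X')|\big)^2\le\mathbb E\big[\hat V(X)\cdot\hat W(X')\big]\;\mathbb E\big[|V(X)||W(X')|\big]\le2\rho N^2.$$

Thus each of the four entries of $B$ contributes at most $MN\sqrt{2\rho}$ to $|\sum_aQ(w_a)|$. □

We also need a truncated product of $m$ variables whose second derivatives grow only polynomially in $m$. We identify $\mathbb C$ with $\mathbb R^2$ and fix a smooth $\zeta\colon\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$.

**Lemma 3.** *There is an absolute constant $C_1$ with the following property. For every $m$ and every nonzero $\epsilon\in\{-1,0,1\}^m$ there is a smooth $G_\epsilon\colon\mathbb C^m\to[-5,\infty)$ such that*

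*(i) $|D^2G_\epsilon|\le C_1m^2$ in operator norm, and $D^3G_\epsilon$ is bounded;*

*(ii) $G_\epsilon$ is convex in each variable $z_i\in\mathbb C$ separately;*

*(iii) $G_\epsilon(0)=0$, and $G_\epsilon(z)=-1$ whenever all $|z_i|=1$ and $\prod_iz_i^{\epsilon_i}=1$.*

PROOF: After discarding some variables and conjugating others, we may assume that all $\epsilon_i=1$. Put $t:=|z|^2-m$ and $\pi(z):=\operatorname{Re}(z_1\cdots z_m)$. Since $|z_i|\le\exp((|z_i|^2-1)/2)$, on $\{t\le3\}$ we have $|\pi|\le e^{3/2}<5$, and any product of all but one or two of the $|z_i|$ is at most $e^{5/2}$. On this set, therefore, $|D\pi|+|Dt|\le C\sqrt m$ and $|D^2\pi|\le Cm$. It follows that $|D^2(\zeta(t)\pi)|\le C_0m$ everywhere, with $C_0$ absolute.

Fix a smooth convex $\Phi$ with $\Phi=0$ on $(-\infty,0]$ and $\Phi'=1$ on $[1,\infty)$, and set

$$G_\epsilon:=C_0m\,\Phi(t)-\zeta(t)\pi.$$

The lower bound and (iii) are clear. So is (i), because $G_\epsilon$ equals $C_0m|z|^2$ plus a constant on $\{t\ge3\}$. Where $t\ge1$, the Hessian is at least $C_0m$ times the identity. Where $t<2$, the function is convex minus separately affine. This proves (ii). □

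**Theorem 2.** *Suppose that the row $(g_1,\dots,g_l)$ is piecewise affine and has an expanding set. Then there are $k,N\in\mathbb N$ and a regular integrand $f\ge0$ such that the functional (1)*

*(i) is coercive, that is, $I(u)\ge c\|u\|^2-C$ with $c>0$;*

*(ii) has index at most $N$, and hence is w.l.s.c. on every unit ball of $L^2_k$;*

*(iii) is germwise w.l.s.c.;*

*(iv) satisfies $\lim_\nu I(u_\nu)<I(0)$ for some uniformly bounded sequence $u_\nu\rightharpoonup0$.*

PROOF: Let $Y$ be expanding. Multiplying $\mu$ by a constant, we may assume $\mu(Y)=1$. Functions on $Y$ are extended by zero to $\Theta$.

*Step 1. A Markov chain on $Y$.* Let $S$ consist of all triples $s=(a,i,j)$ and one further symbol $0$. For $s=(a,i,j)$ put $D_s:=g_i(\Omega_a)$. Define $h_s\colon\Theta\to\Theta$ as $g_j\circ(g_i|_{\Omega_a})^{-1}$ on $D_s$ and as the identity elsewhere, and put $h_0:=\mathrm{id}$. Let $J_s$ be the density, with respect to $\mu$, of the image of $\mu_\Omega|_{\Omega_a}$ under $g_i$. By (2), we may take $C^{-1}\le J_s\le C$ on $D_s$ and $J_s=0$ elsewhere, and composition with $h_s$ is bounded on $L^2(\Theta)$.

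On $Y$ define

$$p_s:=\kappa J_s\,(\chi_Y\circ h_s)\quad(s\ne0),\qquad p_0:=1-\sum_{s\ne0}p_s,\qquad Pv:=\sum_{s\in S}p_s\,(v\circ h_s),$$

where $\kappa>0$ is so small that $p_0\ge1/2$. For $v,w\in L^2(Y)$,

$$\langle v,Pw\rangle=\int_Yp_0vw\,d\mu+\kappa\sum_{i,j}\int_\Omega(v\circ g_i)(w\circ g_j)\,d\mu_\Omega.$$

So $P$ is a self-adjoint Markov operator, and $\langle\chi_A,P\chi_{Y\setminus A}\rangle=\kappa\, b(A,Y\setminus A)$. It is positive semidefinite, since $2P-1$ is also a self-adjoint Markov operator.

We now use Cheeger's inequality for reversible chains [8]: if $\langle\chi_A,P\chi_{Y\setminus A}\rangle\ge c\mu(A)$ whenever $\mu(A)\le1/2$, then $\langle v,Pv\rangle\le(1-c^2/8)\|v\|^2$ for all $v$ of mean zero. It gives $\theta\in(0,1)$ with $\|Pv\|\le\theta\|v\|$ for such $v$.

For words $\omega$ in the alphabet $S$ define recursively

$$h_\emptyset:=\mathrm{id},\quad p_\emptyset:=1,\qquad h_{s\omega}:=h_\omega\circ h_s,\quad p_{s\omega}:=p_s\,(p_\omega\circ h_s).$$

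Given $q,m\in\mathbb N$, choose $y\in Y$ with law $\mu$. Then choose words $\omega_1,\dots,\omega_m\in S^q$, conditionally independently, each with probabilities $p_\omega(y)$. We write $\mathbb E$ for the resulting expectation and put $X_i:=h_{\omega_i}(y)$. Each $X_i$ has law $\mu|_Y$. For $i\ne j$ we have $\mathbb E\,v(X_i)w(X_j)=\langle P^qv,P^qw\rangle$, so the pair $(X_i,X_j)$ satisfies (3) with $\rho:=\theta^{2q}$.

*Step 2. An exact linear relation.* We use the pigeonhole argument of Siegel's lemma. The maps $h_s$ involve only finitely many affine maps. List all their coefficients together with the $n$ coordinates of $y$. This is a list of $d$ real numbers, where $d$ does not depend on $q$ or $m$.

By induction on $q$, each coordinate of $X_i$ is a polynomial in these numbers, of degree at most $q+1$, with nonnegative integer coefficients whose sum is at most $(n+1)^q$. There are at most $(q+2)^d$ monomials of such degree. Hence, for fixed $(y,\omega_1,\dots,\omega_m)$, the $2^m$ sums $\sum_{i\in A}X_i$, $A\subset\{1,\dots,m\}$, take at most

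$$\big(1+m(n+1)^q\big)^{n(q+2)^d}$$

different values. Take $m:=q^{d+2}$. The logarithm of the displayed number is then $O(q^{d+1})$, so for large $q$ two of the sums coincide. Subtracting them gives a nonzero $\epsilon\in\{-1,0,1\}^m$ with

$$\sum_{i=1}^m\epsilon_iX_i=0.\tag{4}$$

Taking the first such $\epsilon$ in a fixed order makes it a Borel function of $(y,\omega_1,\dots,\omega_m)$. Since $m$ is polynomial in $q$ and $\rho$ is exponentially small, we can fix $q$ so large that also

$$C_1m^4\sqrt\rho\le1/32.\tag{5}$$

*Step 3. The functional.* The unknown is a family $u=(u_\omega)$ of functions $u_\omega\in L^2(\Theta;\mathbb C)$, indexed by the words of length at most $q$. Thus $k$ is twice the number of these words. Put

$$U:=(u_{\omega_1}(y),\dots,u_{\omega_m}(y)),\qquad H(u):=\tfrac12\|u_\emptyset\|^2+\mathbb E\,G_\epsilon(U),$$

$$R(u):=\sum_{s\in S}\sum_{|\omega|<q}\|u_{s\omega}-u_\omega\circ h_s\|^2,\qquad I:=H+KR,$$

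where $K\ge1$ will be chosen in Step 5.

Let us check that $I$ has the form (1) for the given row. The expectation in $H$ is an integral in $y$ of a finite sum, so $H$ is an integral of a function of $(y,u(y))$. The same is true of each term of $R$ outside $D_s$, and of the terms with $s=0$. For $s=(a,i,j)$, a change of variables gives

$$\int_{D_s}\phi\big(y,u(y),u(h_s(y))\big)\,d\mu=\int_{\Omega_a}\frac{\phi\big(g_i(x),u(g_i(x)),u(g_j(x))\big)}{J_s(g_i(x))}\,d\mu_\Omega.$$

Since the sets $D_s$ cover $\Theta$, every term can be rewritten in this way. The resulting integrand is regular and bounded below.

For $v\in L^2(\Theta;\mathbb C)$ let $\Lambda v:=(v\circ h_\omega)_\omega$. The operator $\Lambda$ is bounded and $R(\Lambda v)=0$. From the identity

$$u_{s\omega}-u_\emptyset\circ h_{s\omega}=(u_{s\omega}-u_\omega\circ h_s)+(u_\omega-u_\emptyset\circ h_\omega)\circ h_s$$

we obtain, by induction on the length of $\omega$,

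$$\|u-\Lambda u_\emptyset\|^2\le CR(u).\tag{6}$$

As $I(u)\ge\frac12\|u_\emptyset\|^2+R(u)-5$, this proves (i).

*Step 4. Failure of lower semicontinuity.* For $\xi\in\mathbb R^n$ let $v_\xi(y):=\chi_Y(y)e^{\mathrm i\xi\cdot y}$. By (4), $\prod_iv_\xi(X_i)^{\epsilon_i}=1$ almost surely. Lemma 3(iii) gives

$$I(\Lambda v_\xi)=\tfrac12-1<0=I(0)\qquad\text{for every }\xi.$$

Let $\psi\in L^2(Y;\mathbb C)$. The average of $|\int\psi v_\xi\,d\mu|^2$ over a centred Gaussian $\xi$ with covariance $t\,\mathrm{Id}$ equals

$$\iint\psi(y)\overline{\psi(y')}\,e^{-t|y-y'|^2/2}\,d\mu(y)\,d\mu(y').$$

This tends to zero as $t\to\infty$, because $\mu$ is nonatomic. Applying this to the first $\nu$ members of a dense sequence of functions $\psi$, we find $\xi_\nu$ with $v_{\xi_\nu}\rightharpoonup0$. Then $u_\nu:=\Lambda v_{\xi_\nu}$ satisfies (iv).

*Step 5. The second variation.* Let $B_{ij}(u)$, $1\le i,j\le m$, be the $2\times2$ blocks of the random matrix $D^2G_\epsilon(U)$. Their norms are at most $C_1m^2$, and the diagonal blocks are positive semidefinite. Hence, for all $u\in L^2_k$ and $w\in L^2(\Theta;\mathbb C)$,

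$$H''(u)[\Lambda w]\ge\|w\|^2+Q_u(w),\qquad Q_u(w):=\sum_{i\ne j}\mathbb E\,w(X_i)\cdot B_{ij}(u)w(X_j).\tag{7}$$

The quadratic form $Q_u$ depends only on $w|_Y$ and has norm at most $\beta:=C_1m^4$.

Fix $u^0\in L^2_k$ and put $N:=\lceil\rho^{-2}\rceil$. By Lemma 2(ii) and (5), the average of $Q_{u^0}$ over any $N$ orthonormal vectors of the real Hilbert space $L^2(Y;\mathbb R^2)$ is at least $-6/32>-1/4$. So the spectral projection $\Pi$ of $Q_{u^0}$ for the interval $(-\infty,-1/4]$ has rank less than $N$, and

$$Q_{u^0}(w)\ge-\tfrac14\|w\|^2-\beta\|\Pi w\|^2.\tag{8}$$

Since $D^3G_\epsilon$ is bounded, $\mathbb E|B_{ij}(u)-B_{ij}(u^0)|\le C\|u-u^0\|$. Apply Lemma 2(i) to these differences, with $M=2C_1m^2$. By (5) we have $8\rho\beta\le1/4$, and therefore

$$|Q_u(w)-Q_{u^0}(w)|\le\big(8\rho\beta+C\|u-u^0\|\big)\|w\|^2\le\tfrac12\|w\|^2\tag{9}$$

whenever $\|u-u^0\|\le r$, where $r>0$ does not depend on $u^0$.

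Write an arbitrary $z\in L^2_k$ as $z=\Lambda w+z'$ with $w:=z_\emptyset$. The forms $H''(u)$ are bounded uniformly in $u$. Thus (7)–(9) give, for $\|u-u^0\|\le r$,

$$I''(u)[z]\ge\tfrac14\|w\|^2-\beta\|\Pi w\|^2-C\big(\|w\|\|z'\|+\|z'\|^2\big)+2KR(z),$$

with $C$ independent of $u$, $u^0$ and $K$. By (6), $\|z'\|^2\le CR(z)$. We can therefore fix $K$ and $c>0$, independent of $u^0$, such that

$$I''(u)[z]\ge c\|z\|^2-\beta\|\Pi z_\emptyset\|^2\qquad\text{for }\|u-u^0\|\le r.\tag{10}$$

In particular, $I(u)+\frac\beta2\|\Pi u_\emptyset\|^2$ is convex on this ball.

*Step 6. Germs of the integrand.* Let $f_2(x,\cdot)$ be the second order Taylor polynomial of $f(x,\cdot)$ at $\eta^0(x):=Tu^0(x)$, and put

$$\tilde f:=f_2+\zeta\big(|\eta-\eta^0(x)|^2/\delta^2\big)\,(f-f_2).$$

This integrand equals $f$ for $|\eta-\eta^0(x)|\le\delta$. Since $D^3f$ is bounded and $\eta^0\in L^2$, it is regular, and $|D^2\tilde f(x,\eta)-D^2f(x,\eta^0(x))|\le C\delta$ for all $\eta$. For small $\delta$, (10) shows that the corresponding functional satisfies

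$$\tilde I''(u)[z]\ge I''(u^0)[z]-C\delta\|z\|^2\ge-\beta\|\Pi z_\emptyset\|^2\qquad\text{for all }u,z.$$

So $\tilde I$ is the sum of a continuous convex functional and a weakly continuous one. This proves (iii).

Finally, replace $f(x,\eta)$ by $f(x,r\eta)$ and add a constant to make it nonnegative. This preserves (i), (iii) and (iv), and turns the conclusion of Step 5 into (ii). □

**Corollary 1.** *For a piecewise affine row the following are equivalent, where (b)–(d) refer to all $k$ and all regular integrands:*

*(a) the row has no expanding set;*

*(b) every locally w.l.s.c. functional (1) is convex;*

*(c) every locally w.l.s.c. functional (1) is w.l.s.c.;*

*(d) every germwise w.l.s.c. functional (1) is w.l.s.c.*

PROOF: Theorem 1 gives (a)⇒(b), and (b)⇒(c) because $I$ is continuous. Under (a), the functionals $\tilde I$ of Definition 1(c) are convex by Theorem 1. Hence $I''(u^0)=\tilde I''(u^0)\ge0$ for every $u^0$, which gives (d). If (a) fails, Theorem 2 contradicts both (c) and (d). □

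The sequence in Theorem 2(iv) converges $*$-weakly in $L^\infty$. After rescaling, the same functional is therefore w.l.s.c. on all unit balls of $L^p$ but not on $L^p$, for $2\le p\le\infty$ (in the $*$-weak sense if $p=\infty$).

The invertibility of the affine pieces cannot be omitted. For the two projections of $(0,1)^2$ onto $\Theta=(0,1)$, the set $\Theta$ is expanding. Yet (c) holds for nonnegative integrands, because the necessity of the criterion in [5, Theorem 11] is proved using only perturbations on sets of small measure.

## 4. Locality and convexity: a single direction

The numbers $k$ and $N$ in Theorem 2 depend on the row and are large. We now show that both can equal $1$ if one may choose the deviations. We use analogues of the shears of Example 2 in which addition is performed without carries. They are not claimed to be piecewise affine in the sense of Definition 2.

In this section $\mathbb R^l$ carries the normalized product $\eta\cdot z:=\frac1l\sum_j\eta_jz_j$ and the associated norm. Let $\tau$ denote truncation to $[-1,1]$, applied to vectors coordinatewise.

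**Lemma 4.** *There are absolute constants $c_2,C_2>0$ with the following property. Let $\mathcal C\subset\{-1,1\}^l$ be a set whose distinct points are at distance at least $1$. Then there is $F\in C^\infty(\mathbb R^l)$, equal outside a ball to a positive multiple of $|\eta|^2$ plus a constant, such that $F(0)>0$, $F<0$ on $\mathcal C$, and*

$$D^2F(\eta)[z]\ge c_2|z|^2-C_2(\tau(\eta)\cdot z)^2\qquad\text{for all }\eta,z.\tag{11}$$

PROOF: Since $\int_{-\infty}^0|t|e^t\,dt=1$, there are $t_0>0$ and a smooth $\psi$ vanishing on $(-\infty,-t_0]$ such that $0\le\psi''(t)\le1.1e^t$ and $\psi(0)>1$. For a constant $A\ge e$ to be chosen, let $\Phi$ be smooth and convex, with $\Phi(s)=e^s$ for $s\le0$, $\Phi'(s)\ge e^s$ for $s\le1$, and $\Phi'(s)=A$ for $s\ge1$. Put $\lambda:=4t_0+16$ and

$$s:=\lambda(|\eta|^2-1),\qquad t_c:=2\lambda(c\cdot\eta-1),\qquad F:=\Phi(s)-\sum_{c\in\mathcal C}\zeta(s)\psi(t_c).$$

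Note that $s-t_c=\lambda|\eta-c|^2$. On the support of the term with index $c$ we thus have $|\eta-c|^2\le(3+t_0)/\lambda<1/4$. These supports are pairwise disjoint and do not contain $0$. Hence $F(0)=e^{-\lambda}>0$ and $F(c)=1-\psi(0)<0$.

By disjointness, the Hessian of the sum is bounded by an absolute constant. On $\{s\ge1\}$ the Hessian of $\Phi(s)$ is $2\lambda A\,\mathrm{Id}$. We fix an absolute $A$ so large that $D^2F\ge\mathrm{Id}$ there.

Now let $s\le1$, so that $\zeta(s)=1$ near $\eta$. The term $\Phi(s)$ contributes at least $2\lambda e^s|z|^2$ to $D^2F(\eta)[z]$. At most one $c$ contributes in addition, and its contribution is $-4\lambda^2\psi''(t_c)(c\cdot z)^2$. For this $c$ put $\sigma:=s-t_c\ge0$. Since $|c-\tau(\eta)|\le|c-\eta|$,

$$(c\cdot z)^2\le1.1\,\frac\sigma\lambda\,|z|^2+11(\tau(\eta)\cdot z)^2.$$

Using $\psi''(t_c)\le1.1e^{s-\sigma}$ and $\sigma e^{-\sigma}\le1/e$, we obtain

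$$D^2F(\eta)[z]\ge\Big(2-\frac{4.84}{e}\Big)\lambda e^s|z|^2-48.4\,e\,\lambda^2(\tau(\eta)\cdot z)^2.$$

As $4.84<2e$ and $s\ge-\lambda$, this proves (11). □

**Theorem 3.** *Let $\Omega=\Theta=(0,1)$ with Lebesgue measure and $k=1$. There are measure preserving maps $g_1,\dots,g_l$, bijective modulo null sets, and a regular nonnegative integrand $f\in C^\infty(\mathbb R^l)$, independent of $x$, such that the functional (1) is coercive and has index at most $1$, but is not w.l.s.c.*

PROOF: *Step 1. The deviations.* Let $V:=\mathbb F_2[t]^2$, regarded as a vector space over $\mathbb F_2$. By binary expansion we identify $\Theta$, modulo null sets, with the compact group of linear maps $x\colon V\to\mathbb F_2$ with its Haar measure. The Walsh functions $e_\xi(x):=(-1)^{x(\xi)}$, $\xi\in V$, form an orthonormal basis of $L^2(\Theta)$.

Fix $d\in\mathbb N$. For polynomials $p,p'$ of degree less than $d$ put

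$$A_p(a,b):=(a,b+pa),\qquad B_{p'}(a,b):=(a+p'b,b),\qquad g_{pp'}(x):=x\circ A_pB_{p'}.$$

The $l:=4^d$ maps $g_{pp'}$ are continuous group automorphisms, so they preserve the measure. Also $e_\xi\circ g_{pp'}=e_{A_pB_{p'}\xi}$.

For fixed $x$ and $\xi$, the value $x(A_pB_{p'}\xi)$ is a polynomial of degree at most $2$ in the $2d$ coefficients of $p,p'$. Hence $Te_\xi(x)$ belongs to the set $\mathcal C\subset\{-1,1\}^l$ of all functions $(-1)^\pi$, where $\pi\colon\mathbb F_2^{2d}\to\mathbb F_2$ has degree at most $2$. A nonzero function of this kind equals $1$ on at least a quarter of all points (the minimum distance of the second order Reed–Muller code). So distinct points of $\mathcal C$ are at distance at least $1$.

Take $F$ from Lemma 4 and let $I(u):=\int F(Tu)\,d\mu$. This functional is coercive, and $I(e_\xi)<0<I(0)$ for all $\xi$. Any sequence of distinct $e_\xi$ tends weakly to zero, so $I$ is not w.l.s.c.

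*Step 2. The averaging operator.* Let $Pv:=\frac1l\sum_{p,p'}v\circ g_{pp'}$. In the Walsh basis $P=P_AP_B$, where $P_A$ and $P_B$ are the orthogonal projections of $\ell^2(V)$ given by averaging over the finite groups $\{A_p\}$ and $\{B_{p'}\}$.

Split $V\setminus\{0\}$ into $V_1:=\{\deg a\ge\deg b\}$ and $V_2:=\{\deg a<\deg b\}$, with $\deg0=-\infty$. An orbit of $\{A_p\}$ meeting $V_1$ has $2^d$ points, at most two of which lie in $V_1$. An orbit of $\{B_{p'}\}$ meeting $V_2$ has $2^d$ points, only one of which lies in $V_2$. On $\ell^2(V\setminus\{0\})$ we therefore have

$$\|P_AP_B\|\le\|P_A\chi_{V_1}\|+\|\chi_{V_2}P_B\|\le3\cdot2^{-d/2}=:\rho.$$

Consequently $\|Pv\|^2\le(\int v\,d\mu)^2+\rho^2\|v\|^2$ for all $v\in L^2(\Theta)$.

*Step 3. The index.* We have $\tau(Tu)\cdot Tw=P(\tau(u)w)$ and $\int|Tw|^2d\mu=\|w\|^2$. Since $|\tau|\le1$, (11) and Step 2 give

$$I''(u)[w]\ge(c_2-C_2\rho^2)\|w\|^2-C_2\langle\tau(u),w\rangle^2.$$

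If $\|u-u^0\|\le r$, then $\langle\tau(u),w\rangle^2\le2\langle\tau(u^0),w\rangle^2+2r^2\|w\|^2$. The constants $c_2,C_2$ do not depend on $d$, so we may choose $d$ and $r>0$ with $C_2(\rho^2+2r^2)\le c_2$. Then, for every $u^0$, the functional

$$u\mapsto I(u)+C_2\langle\tau(u^0),u\rangle^2$$

is convex on the ball of radius $r$ about $u^0$. The integrand $f(\eta):=F(r\eta)-\min F$ has all the required properties. □

A functional of index $0$ is convex on every unit ball, hence convex and w.l.s.c. So the index in Theorem 3 cannot be lowered.
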